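# Near-linear strongly polynomial algorithms for rational and integer convex quadratic cost flows on two-terminal series-parallel networks

Claude

*Autonomous unpublished manuscript*

Consider a two-terminal series-parallel network with $n$ nodes, $m$ arcs, finite capacities and convex separable quadratic costs. We construct the minimum cost, as a function of the flow value, in $O(m\log m)$ operations. This improves Tamir's $O(mn+m\log m)$ bound and is optimal for algebraic computation trees. For integral capacities and a given integral flow value, we find an optimal integer flow in $O(m\log^2 m)$ operations, with the floor operation allowed. Both algorithms are deterministic and strongly polynomial.

*Key words*: Quadratic cost flows, integer flows, parametric optimization, series-parallel graphs, strongly polynomial algorithms.

## 1. Introduction

Quadratic cost flows on series-parallel networks arise when a resource is divided along a hierarchy. Tamir [16] was led to them by the problem of locating obnoxious facilities on a tree. There the flow counts facilities, so it must be integral. We show that both the rational and the integer flow problems can be solved in nearly linear time, however large the numbers in the input are.

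Let $G=(V,E)$ be a two-terminal series-parallel multigraph with nodes $1,\dots,n$, source $1$, sink $n$, $m$ arcs and incidence matrix $A$. Given finite rational data with $d_e\ge 0$, define

$$
\begin{aligned}
f(q)=\text{minimum}\quad &\sum_{e\in E}(d_ex_e^2+c_ex_e)\\
\text{subject to}\quad &(Ax)_1=q,\quad (Ax)_n=-q,\quad (Ax)_i=0\ \ (i\ne 1,n),\\
&l_e\le x_e\le u_e,\quad e\in E.
\end{aligned}\tag{1.1}
$$

The *rational* problem is (1.1) for one feasible $q$. The *parametric* problem is to list the breakpoints and quadratic pieces of $f$ in order. In the *discrete* problem $q$ and the bounds are integers, and $x$ must be integral. Time is the number of comparisons and operations $+,-,*,/$. For the discrete problem we also allow $\lfloor\cdot\rfloor$, without which no strongly polynomial algorithm exists [16, Remark 2.1]. We write $\log t$ for $\max(1,\log_2 t)$.

Tamir [16] proved that $f$ has at most $2m$ breakpoints and constructed it in $O(mn+m\log m)$ time. He reduced the discrete problem to a linear one on $O(m^3)$ arcs. For linear costs, Booth and Tarjan [3] obtained an $O(m\log m)$ algorithm. Combining their algorithm with the proximity theorem of [8, 11] solves the discrete quadratic problem in $O(m^2\log m)$ time. Special allocation problems on trees have been solved in $O(m\log m)$ time when the sums have only upper bounds [10], and in $O(m^2)$ time in the integer laminar case [14].

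On general graphs, Végh [19] solved the rational problem in $O(m^4\log m)$ time, and Cui, Li and Miao [5] have extended strong polynomiality to further constraint matrices. Klimm and Warode [13] gave an output-polynomial parametric algorithm for strictly convex costs. Wice's recent near-linear randomized algorithm [20] is for linear costs, and its running time depends on the magnitudes of the data. We know of no published subquadratic strongly polynomial bound for the parametric or the discrete version of (1.1).

In Section 2 we show, for any graph, that the discrete problem reduces to a number of rational problems that is logarithmic in $m$ and in the ratio of the positive coefficients $d_e$. In Section 3 we solve the parametric and rational problems in $O(m\log m)$ time. That section adapts known data structures, chiefly those of Agarwal, Phillips and Sadri [1]. Section 4 contains the main new argument. It removes the dependence on the ratio and solves the discrete problem in $O(m\log^2m)$ time. In Section 5 we prove a conjecture of [16] on the discrete parametric function.

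## 2. Obtaining a discrete solution from a few rational solutions

In this section the graph is arbitrary. A *program* $Q$ is a digraph in which each arc $v$ has a bounded closed interval $I_v$ and a cost $g_v(t)=d_vt^2+c_vt$ with $d_v\ge0$. The task is to minimize $C_Q(x)=\sum_v g_v(x_v)$ over the circulations with $x_v\in I_v$ for all $v$. We assume feasibility. Problem (1.1) takes this form when we add a return arc with interval $\{q\}$. An arc is *quadratic* if $d_v>0$ and *linear* otherwise.

A *tension* is a vector orthogonal to all circulations. A feasible $x$ and a tension $\tau$ form an *optimal pair* if every $x_v$ minimizes $g_v(t)-\tau_vt$ over $I_v$. We use the same term for convex piecewise quadratic costs. It is standard [15] that optimal pairs exist, that $x$ is then optimal, and that $\tau$ forms an optimal pair with every optimal solution.

Suppose now that the intervals have integer ends, and let $Z_Q$ be the set of feasible integer circulations. The *excess* of $z\in Z_Q$ is $C_Q(z)-\min_{Z_Q}C_Q$. Let $Z_Q(\gamma)$ consist of the members of $Z_Q$ with excess at most $\gamma$.

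Let $\bar g_v$ interpolate $g_v$ linearly between consecutive integers, so that $g_v\le\bar g_v\le g_v+d_v/4$. With the costs $\bar g_v$ we have a linear network problem, which has an integer optimum $z^*$. Hence, for a rational optimum $x$ of $Q$,

$$
\min_{Z_Q}C_Q\le C_Q(x)+\tfrac14\sum_v d_v. \tag{2.1}
$$

Moreover, there is a tension $\tau$ such that every $z_v^*$ minimizes $g_v(t)-\tau_vt$ over the integers of $I_v$. We call such a tension a *certificate*. The function

$$\rho_v(t)=g_v(t)-g_v(z_v^*)-\tau_v(t-z_v^*)$$

is determined by $\tau_v$ and is nonnegative at the integers of $I_v$. By orthogonality,

$$
\text{the excess of } z\in Z_Q \text{ equals } \sum_v\rho_v(z_v). \tag{2.2}
$$

**Proposition 2.1.** *Given a certificate and a quadratic arc $v$, one can find in constant time a set of at most two consecutive integers that contains $z_v$ for every $z\in Z_Q$ of excess less than $d_v$.*

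**Proof.** Take the integers of $I_v$ with $\rho_v(t)<d_v$. They are consecutive by convexity. There cannot be three of them, since $\rho_v(t-1)+\rho_v(t+1)=2\rho_v(t)+2d_v$. To find them, compute an integer minimizer by rounding and test its neighbours. Now apply (2.2). □

We compute a certificate by a cutting plane method in the manner of Kelley [12]. It keeps only five secants of each cost.

**Algorithm 1.**

*Step 0.* Set $h_v=g_v$ for every arc.

*Step 1.* Find an optimal pair $(x,\tau)$ for the costs $h_v$.

*Step 2.* For each quadratic arc, redefine $h_v$ to be $\bar g_v$ on the *window* $[\lfloor x_v\rfloor-2,\lfloor x_v\rfloor+3]$ and $g_v$ elsewhere. Go to Step 1.

Each $h_v$ is the maximum of $g_v$ and at most five secant lines. It is therefore convex, has at most seven pieces, and agrees with $g_v$ at the integers.

**Theorem 2.2.** *Suppose that $Q$ has $k\ge1$ quadratic arcs, and that the ratio of any two of their coefficients $d_v$ is at most $\kappa$. Then the tension found in round $\lfloor\log_8(k\kappa)\rfloor+2$ of Algorithm 1 is a certificate.*

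**Proof.** Fix an integer optimum $z^*$, a certificate $\tau^*$, and the associated functions $\rho_v$. Put

$$\hat h_v(t)=h_v(t)-g_v(z_v^*)-\tau_v^*(t-z_v^*).$$

Let $t\in I_v$ and $\delta=t-z_v^*$. If $\delta\neq0$, the integer next to $z_v^*$ in the direction of $t$ lies in $I_v$, and $\rho_v$ is nonnegative there. It follows that

$$
\hat h_v(t)\ge\rho_v(t)\ge d_v|\delta|(|\delta|-1)\ge -d_v/4. \tag{2.3}
$$

Call a quadratic arc *bad* if its window does not contain $[z_v^*-1,z_v^*+1]$. In the first round all quadratic arcs count as bad. If $v$ is not bad, then $\hat h_v\ge0$ on $I_v$. This follows by interpolation when $|\delta|\le1$, and from (2.3) otherwise.

Let $B$ and $B'$ be the sets of bad arcs in two successive rounds, and let $x$ be the solution found in the first of them. Every $v\in B'$ has $|x_v-z_v^*|\ge2$, so $\hat h_v(x_v)\ge2d_v$ by (2.3). Since $x$ is optimal and $\tau^*$ is a tension,

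$$
0=\sum_v\hat h_v(z_v^*)\ge\sum_v\hat h_v(x_v)\ge2\sum_{v\in B'}d_v-\tfrac14\sum_{v\in B}d_v.
$$

Thus the total coefficient of the bad arcs falls by a factor of at least 8 in each round. In the stated round no bad arc is left. All the $\hat h_v$ are then nonnegative, so $z^*$ is optimal for the costs $h_v$ and forms an optimal pair with the computed tension. As $h_v=g_v$ at the integers, this tension is a certificate. □

If there are no quadratic arcs, the first round already gives a certificate.

## 3. Constructing the parametric cost function on series-parallel graphs

A two-terminal series-parallel graph is built from single arcs by series and parallel compositions. The construction is recorded in a binary decomposition tree, which can be found in linear time [18]. It will be useful to allow bounds and costs at all nodes of this tree.

A *tree program* is a rooted binary tree whose inner nodes are labelled $S$ or $P$. Each node $v$ has a variable $x_v$, an interval $I_v$ and a cost $g_v$. A *flow* is a vector such that, at each inner node $v$ with children $a$ and $b$,

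$$
x_v=x_a=x_b\ \text{ if $v$ is labelled $S$},\qquad x_v=x_a+x_b\ \text{ if $v$ is labelled $P$}.
$$

Problem (1.1) is a tree program whose inner nodes have zero costs and redundant intervals, except that the root has the interval $\{q\}$.

Conversely, every tree program is a program in the sense of Section 2. Represent a leaf by an arc, and represent an inner node by an arc in series with the composition of its children's networks. Then identify the two terminals of the whole network. The circulations of this network are exactly the flows.

Put $g_v=\infty$ outside $I_v$. Let $F_v(t)$ be the least cost in the subtree of $v$, given that $x_v=t$. At a leaf, $F_v=g_v$. At an inner node, $F_v=g_v+F_a+F_b$ or $F_v=g_v+(F_a\,\square\,F_b)$, according to the label, where

$$(F_a\,\square\,F_b)(t)=\min_s\{F_a(s)+F_b(t-s)\}.$$

The *curve* of a convex function $F$ is the set of points $(t,\pi)$ such that $t$ minimizes $F(s)-\pi s$. For a piecewise quadratic function on a bounded interval, the curve is a monotone polygonal line with a vertical ray at each end. A *list* for $F$ is a sequence of points, nondecreasing in both coordinates, that traces this line from the start of one ray to the start of the other. Redundant and repeated points are allowed. A quadratic on an interval has a list of two points.

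The curve of a sum is obtained by adding the values of $\pi$ at equal $t$. The curve of $F_a\,\square\,F_b$ is obtained by adding the values of $t$ at equal $\pi$ [15]. We call these the *series case* and the *parallel case*.

To treat the two cases together, call the common coordinate the *key* and the other the *value*, and write points as (key, value). For a list $A$, let $A^-(s)$ and $A^+(s)$ be the left and right limits of the value at key $s$. In the parallel case they are constant before the first key and after the last. In the series case, let $[\lambda,\mu]$ be the intersection of the two domains. If $\lambda=\mu$, the new curve is a vertical line, and we simply replace every point by $(\lambda,0)$. Otherwise we proceed as follows.

**Algorithm 2.** The input consists of two lists $A$ and $B$, with $|A|\ge|B|$.

*Step 1.* Merge the lists by key. Keep the order within each list, and put the points of $A$ first in case of a tie.

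*Step 2.* In the series case, replace each point of key at most $\lambda$ by $(\lambda,A^+(\lambda)+B^+(\lambda))$. Replace each point of key at least $\mu$ by $(\mu,A^-(\mu)+B^-(\mu))$.

*Step 3.* Replace every other point $(s,y)$ by $(s,y+B^-(s))$ if it comes from $A$, and by $(s,y+A^+(s))$ if it comes from $B$.

**Proposition 3.1.** *Algorithm 2 produces a list of $|A|+|B|$ points for the composition.*

**Proof.** Let $s$ be a key treated in Step 3. If $s$ occurs in $A$, the values of the points of $A$ with this key run from $A^-(s)$ to $A^+(s)$. If it does not occur, then $A^-(s)=A^+(s)$. The same holds for $B$. Hence the new values at $s$ run monotonically from $A^-(s)+B^-(s)$ to $A^+(s)+B^+(s)$.

Between successive keys both values are affine in the key, and so is their sum. In the parallel case the sum is constant beyond the extreme keys, which gives the two rays. In the series case $\lambda$ and $\mu$ are keys, and Step 2 supplies the starting points of the rays. □

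An explicit merge takes linear time, which is too slow on a deep tree. We use instead the affine composition trees of [1], which were designed for continuous increasing curves in a regression problem, together with the fast merging idea of [4]. We give the details because our curves contain horizontal and vertical segments and some of our maps are singular.

A list is stored at the leaves of a 2-3 tree. Each node carries an affine map of the plane, its *tag*, which is still to be applied to all the points below it. The node also stores the last of these points, with the tags in its subtree applied. Composing tags along a descent gives the true coordinates. In particular, a search by either coordinate takes logarithmic time.

**Proposition 3.2.** *Let $N=|A|$ and $k=|B|$. Algorithm 2 can be carried out in $O\big(\log\binom{N+k}{k}\big)$ time, leaving both input trees intact.*

**Proof.** Read out $B$ in $O(k)$ time. In the series case, find the two points of Step 2 by searching.

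Mark the first and last leaves of $A$, and every leaf that directly follows a point of $B$ in the merged order. In the series case also mark the first leaf of key greater than $\lambda$ and the first of key at least $\mu$. There are at most $k+4$ marks. From one mark up to the next, all the points of $A$ undergo the same affine map. This map is either constant or of the form $(s,y)\mapsto(s,y+\alpha s+\beta)$.

Traverse the tree of $A$ from left to right, keeping a pointer into $B$. We can tell in constant time whether a subtree contains a mark, by comparing its last key with the next key of $B$ and with $\lambda$ and $\mu$.

- If it contains no mark, compose its tag with the current map and update its stored point.
- If it contains a mark, pass its tag to its children and visit them.
- At a marked leaf, transform its point and insert the adjacent pending points of $B$. The values $A^+(s)$ that they need are determined by the two neighbouring points of $A$, or by the end of $A$.

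On the way back, each visited inner node receives a sequence of at least two trees of equal height. It groups them under new nodes of two or three children. Above the root, the grouping is repeated until one tree remains. Nodes are copied rather than overwritten, as in [6].

At height $h$ we visit at most $\min(k+4,N/2^h)$ nodes, which is $O(k\log(1+N/k))$ in total. A node that receives at most $3+j$ trees creates at most $(3+j)/2$ nodes. So the number of extra nodes at one height is at most half the sum of the number of visited nodes there and the number of extra nodes one level below. The grouping therefore stays within the same time bound. Finally, $(1+N/k)^k\le\binom{N+k}{k}$. □

**Theorem 3.3.** *Let a feasible tree program have $s$ nodes, and let each cost be convex and piecewise quadratic with a bounded number of pieces. Then a list for the function at the root, and an optimal pair, can be computed in $O(s\log s)$ time.*

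**Proof.** Apply Algorithm 2 from the leaves upwards. Let $N=O(s)$ be the total length of the lists for the costs $g_v$. Lengths add under composition, so the binomial coefficients of Proposition 3.2 multiply to a multinomial coefficient, which is at most $N!$. The total time is thus $O(N\log N)$.

To obtain an optimal pair, choose a point with $\pi=0$ on the curve of the root. Given a point on the curve of a composition, search the two operands at its key. This gives two intervals of values, and we split the given value into one summand from each. Proceeding downwards, we obtain in $O(s\log s)$ time a point $(x_v,\pi_v)$ on the curve of every $F_v$, and a point $(x_v,\tau_v)$ on the curve of every $g_v$.

The vector $x$ is a feasible flow. At a leaf, $\pi_v=\tau_v$. At an $S$-node, $\pi_v=\tau_v+\pi_a+\pi_b$. At a $P$-node, $\pi_v-\tau_v=\pi_a=\pi_b$. By induction, for any flow $y$, the sum of $\tau_wy_w$ over the subtree of $v$ equals $\pi_vy_v$. At the root this is zero, so $\tau$ is a tension. □

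**Remark 3.4.** All the numbers have polynomial encoding length. Each curve is the projection of a finite union of polyhedra, one for each choice of a segment or ray on the curve of every $g_v$. Its vertices, and the lines containing its edges, therefore have polynomial length. Every map used in Algorithm 2 takes its coefficients from these vertices and lines. Each tag, stored point or recovered point results from composing $O(s)$ affine maps with coefficients of this kind.

For the parametric problem we omit the costs and intervals of the inner nodes. The final list then has $2m$ points, which gives Tamir's bound on the number of breakpoints again. One optimal solution gives the value of $f$ at one point, and integration along the list gives all its pieces.

**Corollary 3.5.** *On a two-terminal series-parallel graph with $m$ arcs, the parametric and rational versions of (1.1) can be solved in $O(m\log m)$ time.*

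**Example 3.6.** Take $m$ parallel arcs with intervals $[0,1]$ and linear costs $c_1,\dots,c_m$. The function $f$ has $m$ distinct slopes if and only if the $c_i$ are distinct. Deciding this requires depth $\Omega(m\log m)$ in an algebraic computation tree [2]. Hence the parametric bound is optimal in that model.

## 4. Solving the discrete problem on series-parallel graphs

Theorems 2.2 and 3.3 give $O(m\log^2m)$ time when the positive $d_e$ lie within a polynomial factor of each other. In general we treat them in classes of decreasing size. The difficulty is that there may be $m$ classes, so we cannot afford to examine the whole network for each one. We build a small approximate network for each range of classes, and show that these networks have linear total size at each level of a recursion.

The recursion resembles Eppstein's offline method for spanning trees [7], and the small networks are in the spirit of mimicking networks [9]. Fixing variables of large reduced cost is an idea of Tardos [17].

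We begin with the proximity theorem [8], [11, Theorem 3.3], as in [16]. In our setting it states that, for every rational optimum $x$ of (1.1) with integral bounds and flow value, some integer optimum $z$ satisfies $|z_e-x_e|\le m$ for all $e$. After one use of Corollary 3.5 we may thus restrict every arc to an interval of length at most $2m$ with integer ends. Let $Q_0$ be the resulting tree program, and write $Z$, $Z(\gamma)$, $C$ for $Z_{Q_0}$, $Z_{Q_0}(\gamma)$, $C_{Q_0}$. Put

$$W=2m^2,\qquad M=(2m)^5.$$

Every tree program in this section is feasible and has the following properties. Its bounds are integers, it has at most $m$ leaves, and its inner nodes are linear. The lengths of its leaf intervals sum to at most $W$. Since each variable is a sum of leaf variables, two feasible flows differ by at most $W$ at each node.

A tree program is *normalized* if the zero flow is feasible and each $I_v$ is exactly the range of $x_v$ over the feasible flows. Normalization takes linear time:

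1. Going upwards, intersect $I_v$ with $I_a\cap I_b$ at an $S$-node, and with $I_a+I_b$ at a $P$-node.
2. Going downwards, intersect $I_a$ with $I_v$ below an $S$-node, and with $I_v-I_b$ below a $P$-node. Do the same for $b$.
3. Choose a feasible integer flow from the root downwards and move the origin to it, discarding constants in the costs.

A node of a normalized program is *free* if $I_v\ne\{0\}$. The next algorithm simplifies a normalized program, given a tolerance $\eta>0$.

**Algorithm 3.** Apply the following rules for as long as possible.

*Rule 1.* Let $p$ have children $a$ and $w$, where $a$ is a linear leaf. Suppose that $p$ is an $S$-node or that $a$ is not free. Delete $a$ and $p$, and put $w$ in the place of $p$. Add $c_p$ to $c_w$. If $p$ was an $S$-node, add $c_a$ as well.

*Rule 2.* Let the children of a $P$-node $p$ be free linear leaves $a$ and $b$ with $|c_a-c_b|\le\eta$. Delete $a$ and $b$, and add $c_a$ to $c_p$.

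*Rule 3.* Let a $P$-node $p$ have children $a$ and $v$, and let $v$ be a $P$-node with children $b$ and $w$. Suppose that $a$ and $b$ are free linear leaves. If $v$ is not free, first reset $c_v$ to $c_a-c_b$. If now $|c_a-c_v-c_b|\le\eta$, delete $v$ and $b$, make $w$ a child of $p$, and add $c_v$ to $c_w$. Replace $a$ by a linear leaf $a'$ with coefficient $c_a$ and interval $(I_a+I_b)\cap(I_p-I_w)$.

Each application reduces the number of leaves, and affects the rules at only a bounded number of nodes. The algorithm therefore takes linear time. It does not increase the total length of the leaf intervals.

**Proposition 4.1.** *Suppose that Algorithm 3 turns $Q$ into $Q'$. Then $Q'$ is normalized and has the same quadratic leaves as $Q$. There is a linear map $\psi$ that preserves the variables of these leaves, such that $\psi(Z_Q)=Z_{Q'}$ and $C_Q-C_{Q'}\circ\psi$ varies by at most $m\eta W$ over $Z_Q$.*

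**Proof.** Consider one application. Let $\psi$ keep the surviving variables, and in Rule 3 set $x_{a'}=x_a+x_b$. This maps feasible flows to feasible flows. We show that it is onto, for real and for integer flows.

In Rule 1, normalization gives $I_p=I_w$, and also $I_a=I_w$ if $p$ is an $S$-node. In Rule 2 it gives $I_p\subseteq I_a+I_b$. In Rule 3, given a feasible flow of the new program, we need a value $x_v$ in

$$I_v\cap(x_w+I_b)\cap(x_p-I_a).$$

The first interval meets the second because $x_w$ is attained by a feasible flow of the old program. It meets the third for the same reason applied to $x_p$. The second meets the third because $x_p-x_w\in I_a+I_b$. Three pairwise intersecting intervals have a common point, and it can be chosen integral when their ends are integral.

The surviving variables thus keep their ranges. For $t\in I_{a'}$, choose $x_p\in I_p$ and $x_w\in I_w$ with difference $t$. These values extend independently, outside the subtree of $p$ and inside the subtree of $w$. So $t$ is attained, and the new program is normalized.

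The old cost minus the new cost is $0$, $(c_b-c_a)x_b$ or $(c_v+c_b-c_a)x_b$, according to the rule. This varies by at most $\eta W$, and there are at most $m$ applications. □

The size of $Q'$ is controlled by the nearly optimal solutions of $Q$. We write $\dim$ for the dimension of the affine hull.

**Proposition 4.2.** *If $Q$ has $k$ quadratic leaves, then $Q'$ has $O(k+r+1)$ nodes, where*

$$r=\dim Z_Q-\dim Z_Q\big(\eta/(2m)\big).$$

**Proof.** Let $L$ be the space of flows of $Q$ that vanish at the nodes that are not free. Define $L'$ in the same way for $Q'$. The feasible polytope of $Q$ has integer vertices. By normalization and averaging, it has a point that is interior to the intervals of all the free nodes. Hence $L$ is the affine hull of $Z_Q$.

We first find many flows in $L'$ with disjoint supports. Assume that $Q'$ has an inner node. Since Rule 1 does not apply, every linear leaf of $Q'$ is free and has a $P$-node as its parent. Say that an inner node has *type* $i$ if $i$ of its children are leaves. If there are $n_2$ nodes of type 2, there are $n_2-1$ of type 0. Call an inner node *exceptional* if it has a quadratic child. There are at most $k$ exceptional nodes.

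Each of the $r_2$ unexceptional nodes of type 2, with children $a$ and $b$, gives a flow $y$ with $y_a=1$, $y_b=-1$ and all other entries zero. Note that $n_2\le r_2+k$.

The unexceptional nodes of type 1 form maximal vertical paths. Below each path hangs a distinct inner node that is exceptional or of type 0 or 2. So there are at most $k+2n_2$ paths. Pair off consecutive nodes on each path, obtaining $r_3$ pairs in all. A pair $(p,v)$ has the form in Rule 3. As that rule does not apply, $v$ is free. The pair gives a flow $y$ with $y_a=1$, $y_v=y_b=-1$ and all other entries zero.

The number of inner nodes is at most

$$2n_2+k+2r_3+(k+2n_2)\le4r_2+2r_3+6k.$$

It remains to show that $r_2+r_3\le r$. The flows just defined lie in $L'$, have entries $0,\pm1$ and disjoint supports, and vanish at the quadratic leaves. Each satisfies $|\sum_v c_vy_v|>\eta$, because Rules 2 and 3 do not apply.

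We lift these flows to $Q$ by undoing the rules one at a time. Keep the surviving entries, and define the others as follows.

- Rule 1: $y_p=y_w$. Put $y_a=y_w$ if $p$ is an $S$-node, and $y_a=0$ otherwise.
- Rule 2: $y_a=y_p$ and $y_b=0$.
- Rule 3 with $v$ free: $y_a=y_{a'}$, $y_v=y_w$ and $y_b=0$.
- Rule 3 with $v$ not free: $y_a=y_p$, $y_v=0$ and $y_b=-y_w$.

In each case the result is a flow supported on free nodes, and $\sum_v c_vy_v$ is unchanged. Each new entry is zero, or is plus or minus a specified old entry. We thus obtain $r_2+r_3$ flows in $L$ with all the properties listed above.

Let $\tau$ be a certificate for $Q$. Each lifted flow satisfies $|\sum_v(c_v-\tau_v)y_v|>\eta$. As $Q$ has fewer than $2m$ nodes, the support of this flow contains a linear node $v$ with $|c_v-\tau_v|>\eta/(2m)$. By (2.2), the variable of this node is constant on $Z_Q(\eta/(2m))$. The $r_2+r_3$ variables obtained in this way are linearly independent on $L$, because the supports are disjoint. Therefore $r_2+r_3\le r$. □

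We now say in what sense a small program approximates $Q_0$. Call $Q$ an *$(\varepsilon,\gamma)$-model* if there are a set $X$ and an affine map $\phi$ such that

$$
Z(\gamma)\subseteq X\subseteq Z,\qquad \phi(X)=Z_Q,\qquad C-C_Q\circ\phi\ \text{ varies by at most $\varepsilon$ over } X.
$$

We also require that each quadratic leaf of $Q$ represent its own arc $e$ of $G$. Its coefficient is $d_e$, and its entry in $\phi(z)$ is $z_e$ minus a stored integer. The set $X$ and the map $\phi$ are used only in the analysis. The definition gives

$$
\phi(Z(\gamma'))\subseteq Z_Q(\gamma'+\varepsilon)\qquad\text{for } 0\le\gamma'\le\gamma. \tag{4.1}
$$

Normalization preserves the property of being an $(\varepsilon,\gamma)$-model. So does any shrinking of the intervals that retains $\phi(Z(\gamma))$: replace $X$ by the set of its members whose images survive.

Suppose that $G$ has a quadratic arc. Let $\theta_1=\max_e d_e$. Let $\theta_{i+1}$ be the largest positive $d_e$ that is at most $\theta_i/M$, or $\theta_i/M$ itself if there is none. *Class* $i$ consists of the arcs with $\theta_i/M<d_e\le\theta_i$. The quadratic arcs lie in classes $1,\dots,2^H$ for some $H$ with $2^H<2m$.

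Repeated halving of this range gives the *blocks*. A block $B=[i,j]$ of *height* $h$ consists of $2^h$ classes. Its tolerance is

$$\varepsilon_B=\theta_jM^{-h-2}.$$

The tolerance of either half of $B$ is at least $M\varepsilon_B$.

**Algorithm 4.** The input is a block $B=[i,j]$ and an $(\varepsilon_B/M,\ \theta_i/M^2)$-model $Q$. The quadratic leaves of $Q$ represent all the arcs of classes $i,\dots,j$, possibly some arcs of later classes, and none of earlier classes.

*Step 1.* Find an optimal pair $(x,\tau)$ for $Q$. Whenever $|g_v'(x_v)-\tau_v|>m\theta_i$, replace $I_v$ by $\{x_v\}$. Normalize.

*Step 2.* Replace by zero every $d_v$ that is at most $\varepsilon_B/M^2$.

*Step 3.* Apply Algorithm 3 with $\eta=\varepsilon_B/(4m^3)$. Call the result $Q_B$.

*Step 4.* If $B$ is a single class, find a certificate for $Q_B$ by Algorithm 1. For each arc $e$ of the class, return the set $J_e$ given by Proposition 2.1, expressed in the original variable. Stop.

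*Step 5.* Otherwise, call the algorithm on the first half of $B$ with a copy of $Q_B$. For each arc $e$ in this half, restrict its leaf in $Q_B$ to the returned set $J_e$. Replace the cost of that leaf by a linear function that agrees with it on $J_e$, up to a constant. Call the algorithm on the second half of $B$ with the resulting program. Return the sets from both calls.

Define $\Delta(\gamma)=\dim Z(\gamma)$. This function is nondecreasing and takes values between $0$ and $m$.

**Theorem 4.3.** *Let Algorithm 4 be called on a block $B=[i,j]$ with an input as specified.*

(1) *Each returned set $J_e$ consists of at most two consecutive integers, and contains $z_e$ for every $z\in Z(\theta_j/M^2)$. The recursive calls receive inputs as specified.*

(2) *The program $Q_B$ has $O(k_B+r_B+1)$ nodes, where*

$$
k_B=\big|\{e:\ \varepsilon_B/M^2<d_e\le M\theta_i\}\big|,\qquad r_B=\Delta(M\theta_i)-\Delta(\varepsilon_B/M^2).
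$$

**Proof.** Put $\gamma=\theta_i/M^2$, and in Step 1 put $\sigma_v=g_v'(x_v)-\tau_v$. For each feasible flow $y$,

$$
C_Q(y)-C_Q(x)=\sum_v\big[d_v(y_v-x_v)^2+\sigma_v(y_v-x_v)\big], \tag{4.2}
$$

and every product $\sigma_v(y_v-x_v)$ is nonnegative.

Let $y\in\phi(Z(\gamma))$. By (4.1) its excess is at most $\theta_i/2$. All the $d_v$ are at most $\theta_i$, so by (2.1) the left side of (4.2) is at most $\theta_i/2+m\theta_i/4\le m\theta_i$. If $|\sigma_v|>m\theta_i$, then $x_v$ is an end of $I_v$ and hence an integer, and (4.2) forces $y_v=x_v$. Thus Step 1 retains $\phi(Z(\gamma))$.

For every flow that remains feasible, (4.2) is at most $m\theta_iW^2+2m^2\theta_iW\le8m^5\theta_i$. The set $X$ contains an optimum of $Q_0$, and the error of the model is less than $\theta_i$. So after Step 1,

$$
X\subseteq Z(M\theta_i). \tag{4.3}
$$

The terms dropped in Step 2 have a sum between $0$ and $W^2\varepsilon_B/M^2\le\varepsilon_B/M$. After this step we therefore have a $(2\varepsilon_B/M,\gamma)$-model. The arcs of classes $i,\dots,j$ remain quadratic, since their coefficients exceed $\theta_j/M$. By Proposition 4.1, Step 3 adds an error of at most $m\eta W=\varepsilon_B/2$. Hence $Q_B$ is an $(\varepsilon_B,\gamma)$-model.

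To prove (2), let $Q$ and $\phi$ refer to the program entering Step 3. It has at most $k_B$ quadratic leaves. Since $\eta/(2m)\ge3\varepsilon_B/M$, (4.1) gives

$$\phi(Z(\varepsilon_B/M))\subseteq Z_Q(\eta/(2m)).$$

An affine map cannot increase the difference between the dimensions of two nested nonempty sets. Together with (4.3), this yields

$$
\begin{aligned}
\dim Z_Q-\dim Z_Q(\eta/(2m))&\le\dim\phi(X)-\dim\phi(Z(\varepsilon_B/M))\\
&\le\dim X-\Delta(\varepsilon_B/M)\le r_B.
\end{aligned}
$$

Proposition 4.2 now gives (2).

We prove (1) by induction on the height. If $B$ is a single class, then $\varepsilon_B=\gamma$. By (4.1), each member of $Z(\gamma)$ maps to a flow of $Q_B$ of excess at most $2\theta_i/M^2$. This is less than $d_e$ for each arc of the class, so Proposition 2.1 applies.

Otherwise, let the halves be $[i,t]$ and $[t+1,j]$. The error $\varepsilon_B$ of $Q_B$ is at most $1/M$ times the tolerance of either half. So the first call has a valid input. Its sets are valid on $Z(\theta_t/M^2)$, which contains $Z(\theta_{t+1}/M^2)$. Imposing them therefore leaves an $(\varepsilon_B,\theta_{t+1}/M^2)$-model. The change to linear costs only shifts the objective by a constant on the remaining integer flows. So the second call also has a valid input. All the returned sets are valid on $Z(\theta_j/M^2)$. □

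To solve the discrete problem, call Algorithm 4 on $[1,2^H]$ with $Q_0$, which is a $(0,\gamma)$-model for every $\gamma$. Impose all the sets $J_e$ on $Q_0$ and make the costs linear on them. The resulting linear program has the same integer optima as $Q_0$. If $G$ has no quadratic arc, we start at this point.

Find an optimal pair $(x,\tau)$ for the linear program. Fix every node with $c_v\ne\tau_v$ at $x_v$, which is an end of its interval. Every flow that remains feasible is optimal, and the normalization procedure finds an integer one.

We next bound the running time. Fix a height $h$. Both $k_B$ and $r_B$ are increments of monotone functions with values in $[0,m]$, taken over the interval

$$(\theta_jM^{-h-4},\ M\theta_i].$$

A block of the same height that lies at least five places after $B$ begins at a class $i'\ge j+1+4\cdot2^h\ge j+h+5$. Thus $M\theta_{i'}\le\theta_jM^{-h-4}$, and the intervals of the two blocks are disjoint. Splitting the blocks of height $h$ into five families, we obtain

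$$\sum_B k_B\le5m,\qquad\sum_B r_B\le5m.$$

There are fewer than $2m$ blocks of this height. By Theorem 4.3, their programs $Q_B$ have $O(m)$ nodes in total.

The input of a recursive call has the size of its parent's program $Q_B$. By Theorem 3.3, Steps 1, 2, 3 and 5 therefore take $O(m\log m)$ time at each of the $O(\log m)$ heights. In Step 4 all the positive $d_v$ lie in $(\theta_i/M^4,\theta_i]$, so Theorem 2.2 requires $O(\log m)$ rounds. One round, summed over all the classes, takes $O(m\log m)$ time.

The numbers keep polynomial length. Along a branch of the recursion, the linear coefficients undergo polynomially many updates. Each update is a signed sum of a bounded number of earlier coefficients, or adds $d_v$ times an integer of polynomial length. So the coefficients retain the common denominator of the input. The rational solutions enter later steps only through comparisons and integer values, and Remark 3.4 covers their computation.

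We have proved the following.

**Corollary 4.4.** *On a two-terminal series-parallel graph with $m$ arcs, an optimal integer solution of (1.1), for integral bounds and a given feasible integral $q$, can be found deterministically with $O(m\log^2m)$ comparisons and operations $+,-,*,/,\lfloor\cdot\rfloor$. All intermediate numbers have polynomial encoding length.*

## 5. Summary and concluding remarks

We have constructed $f$ in $O(m\log m)$ time and found an integer optimum in $O(m\log^2m)$ time. Since the lower bounds may be negative, both results also cover fixed supplies and demands at the other nodes. It suffices to subtract a vector that meets them, chosen integral in the discrete case.

Let $\bar f(q)$ be the optimal value of the discrete problem. Tamir [16, Section 4] conjectured that $\bar f$ cannot in general be represented by polynomially many polynomial components of bounded degree, and reported a proof for quadratic components. The conjecture is true. It remains true if the degree may grow polynomially and the components may be used on arbitrary sets of integers, such as residue classes.

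**Proposition 5.1.** *Let $K\ge2$ be an integer. Take two parallel arcs with intervals $[0,K^2]$ and costs $x_1^2$ and $(K-1)x_2^2$. Suppose that $\bar f$ agrees, at each integer $0\le q<K^2$, with one of $N$ polynomials of degree at most $k$, where $k\ge2$. Then $Nk\ge K$, although the input has length $O(\log K)$.*

**Proof.** With $x_1=q-x_2$, the cost is $(1-1/K)q^2+(Kx_2-q)^2/K$. An integer nearest to $q/K$ is a feasible value of $x_2$. Hence

$$\bar f(q)=(1-1/K)q^2+\operatorname{dist}(q,K\mathbb Z)^2/K.$$

On the given range the last term takes at most $K$ values, each at most $2K$ times. Subtract $(1-1/K)q^2$ from one of the polynomials. If the difference is constant, the polynomial agrees with $\bar f$ at no more than $2K$ points. Otherwise the difference takes each value at most $k$ times, and there are at most $kK$ points of agreement. Covering all $K^2$ points thus requires $NkK\ge K^2$. □

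Two questions remain. The first is whether the discrete problem can be solved in $O(m\log m)$ time. The second is the exact complexity of the rational problem for a single $q$, since Example 3.6 applies only to the construction of the whole function.

## References

[1] P.K. Agarwal, J.M. Phillips and B. Sadri, "Lipschitz unimodal and isotonic regression on paths and trees," in: *Proceedings of LATIN 2010*; arXiv:0912.5182.

[2] M. Ben-Or, "Lower bounds for algebraic computation trees," in: *Proceedings of the 15th ACM Symposium on Theory of Computing* (1983) 80–86.

[3] H. Booth and R.E. Tarjan, "Finding the minimum-cost maximum flow in a series-parallel network," *Journal of Algorithms* 15 (1993) 416–446.

[4] M.R. Brown and R.E. Tarjan, "A fast merging algorithm," *Journal of the ACM* 26 (1979) 211–226.

[5] B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465 (2026).

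[6] J.R. Driscoll, N. Sarnak, D.D. Sleator and R.E. Tarjan, "Making data structures persistent," *Journal of Computer and System Sciences* 38 (1989) 86–124.

[7] D. Eppstein, "Offline algorithms for dynamic minimum spanning tree problems," *Journal of Algorithms* 17 (1994) 237–250.

[8] F. Granot and J. Skorin-Kapov, "Some proximity and sensitivity results in quadratic integer programming," *Mathematical Programming* 47 (1990) 259–268.

[9] T. Hagerup, J. Katajainen, N. Nishimura and P. Ragde, "Characterizing multiterminal flow networks and computing flows in networks of small treewidth," *Journal of Computer and System Sciences* 57 (1998) 366–375.

[10] D.S. Hochbaum and S.-P. Hong, "About strongly polynomial time algorithms for quadratic optimization over submodular constraints," *Mathematical Programming* 69 (1995) 269–309.

[11] D.S. Hochbaum and J.G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *Journal of the ACM* 37 (1990) 843–862.

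[12] J.E. Kelley, Jr., "The cutting-plane method for solving convex programs," *Journal of the Society for Industrial and Applied Mathematics* 8 (1960) 703–712.

[13] M. Klimm and P. Warode, "Parametric computation of minimum-cost flows with piecewise quadratic costs," *Mathematics of Operations Research* 47 (2022) 812–846.

[14] S. Moriguchi, A. Shioura and N. Tsuchimura, "M-convex function minimization by continuous relaxation approach: proximity theorem and algorithm," *SIAM Journal on Optimization* 21 (2011) 633–668.

[15] R.T. Rockafellar, *Network Flows and Monotropic Optimization* (Wiley, New York, 1984).

[16] A. Tamir, "A strongly polynomial algorithm for minimum convex separable quadratic cost flow problems on two-terminal series-parallel networks," *Mathematical Programming* 59 (1993) 117–132.

[17] É. Tardos, "A strongly polynomial minimum cost circulation algorithm," *Combinatorica* 5 (1985) 247–255.

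[18] J. Valdes, R.E. Tarjan and E.L. Lawler, "The recognition of series parallel digraphs," *SIAM Journal on Computing* 11 (1982) 298–313.

[19] L.A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives," *SIAM Journal on Computing* 45 (2016) 1729–1761.

[20] A. Wice, "Maximum flow and minimum-cost flow in near-linear time," arXiv:2612.21496 (2026).
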